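# Limits to improving the resolution of the simple assembly line balancing problem type E

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the simple assembly line balancing problem type E (SALBP-E), the number of workstations is chosen from a given range so as to minimise the line capacity. Let $r$ be the ratio between the largest and the smallest number allowed. We show that the worst-case ratio between the optimal capacity and its standard lower bound is exactly $2/(2-r+2\ln r)$ for $r\le r_0=1.5186\ldots$, and $r_0$ for wider ranges. A polynomial procedure achieves this ratio. Assuming that NP has no subexponential algorithms, we then show that little improvement is possible. No polynomial procedure has a ratio below 2 for SALBP-E or SALBP-2, even on instances that admit a perfectly balanced line. For a fixed rational $r$, none has a ratio below $2-2(\ln r)/r$ if $r\le 3/2$, or below $7/5$ otherwise.

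*MSC:* 90C27, 68Q17.

*Keywords:* Assembly line balancing, SALBP, worst-case analysis, inapproximability.

## 1. Introduction

In the simple assembly line balancing problem (SALBP), indivisible tasks with precedence relations are distributed among the workstations of a serial line (Baybars, 1986, Scholl and Becker, 2006). SALBP-1 fixes the cycle time and minimises the number of workstations, and SALBP-2 does the opposite. SALBP-E lets both vary and minimises their product, the line capacity, which is the same as maximising the line efficiency.

Work on SALBP-E has concentrated on exact methods. Plans and Corominas (1999) and Esmaeilbeigi et al. (2015) gave mixed integer models, and Wei and Chao (2011) solved one SALBP-2 for each admissible number of workstations. Corominas et al. (2016) improved the first model and the iterative procedure, using bounds on the capacity that can differ by a factor of 2. They derived heuristics by limiting the computing time and proposed metaheuristics as a next step.

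The classical worst-case results concern SALBP-1. Simple heuristics have ratio 2 (Wee and Magazine, 1982). Queyranne (1985) proved that no polynomial heuristic has an asymptotic ratio below $3/2$ unless P = NP, and he also treated short tasks. To our knowledge, no constant inapproximability factor has been published for SALBP-2, or for SALBP-E with a free cycle time, and the effect of the range of workstations on the bounds has not been determined.

The purpose of this study is to establish how far the bounds and heuristics for SALBP-E can be improved in the worst case. First, we find the exact worst-case ratio of the lower bound of Corominas et al. (2016) for each relative width of the range. This part is unconditional. Second, assuming that NP has no subexponential algorithms, we prove that 2 is the best ratio of a polynomial procedure for SALBP-E and SALBP-2. Under the same assumption, we locate the best ratio for each fixed relative width to within 9%.

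Section 2 gives the terminology. Section 3 presents the procedure, its guarantee and the instances that make it tight. Section 4 proves the limits for all polynomial procedures, and Section 5 concludes.

## 2. Terminology and bounds

An instance consists of the following data:

- $n$ tasks with positive integer times $t_i$, whose sum is $t_{sum}$ and whose maximum is $t_{max}$;
- an acyclic set of precedence relations;
- the smallest and largest numbers of workstations allowed, $a=m_{min}$ and $b=m_{max}$.

We write $r=b/a$ and allow $b=r=\infty$. A *line* assigns the tasks to ordered workstations, with no task at an earlier workstation than one of its predecessors. Its cycle time $c$ is the largest workstation load. As in the model of Corominas et al. (2016), workstations may stay empty, so a line that occupies $N\le b$ workstations has capacity $\max(a,N)\,c$. The least capacity is $Z^*$, and SALBP-2 is the case $r=1$. A procedure has *ratio* $\rho$ if it always returns a line of capacity at most $\rho Z^*$.

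Following Scholl (1999), Corominas et al. (2016) use the lower bound

$$LB^Z=\min_{a\le m\le b} m\cdot\max(t_{max},\lceil t_{sum}/m\rceil).$$

Put $L=\max(t_{sum},a\,t_{max})$. Then $L\le LB^Z\le Z^*$, and $L=LB^Z$ when $a$ divides $t_{sum}$. Apart from rounding, their upper bound is $\max(2t_{sum},a\,t_{max})$, which does not depend on $b$.

The function $\varphi(q)=1-q/2+\ln q$ increases on $[1,2]$. Let $r_0=1.5186\ldots$ be the root of $q\varphi(q)=1$ in this interval, and define

$$R(r)=\frac1{\varphi(\min(r,r_0))}=\begin{cases}\dfrac{2}{2-r+2\ln r}, & 1\le r\le r_0,\\[2mm] r_0, & r\ge r_0.\end{cases}$$

## 3. The exact worst case of the lower bound

### 3.1. Sequence Iterative Procedure (SIP)

SIP applies the procedure of Wei and Chao (2011) to one fixed sequence of the tasks (Figure 1). Balancing a fixed sequence goes back to Klein (1963). Each iteration is a chain partitioning problem, solvable in polynomial time (Bokhari, 1988), so SIP is polynomial.

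> Choose any sequence of the tasks that respects the precedence relations
>
> **For** $m=a,\dots,\min(b,\max(a,n))$: cut the sequence into at most $m$ consecutive blocks so as to minimise the largest load $c_m$
>
> **Return** the line with the least value of $m\,c_m$

**Figure 1:** *Pseudocode of SIP.*

**Theorem 1.** *The capacity $Z$ returned by SIP satisfies $Z\le R(r)L$. In particular, $Z^*\le R(r)\,LB^Z$ and SIP has ratio $R(r)$.*

*Proof.* Let $q=\min(r,r_0)$, $s=qa$ and $\Delta=1/a-1/s$. Rescale time so that $Z=1$. We must prove $L\ge\varphi(q)$. Note that $1/q\ge\varphi(q)$.

If $t_{max}\ge1/s$, then $L\ge 1/q$ and we are done. So assume $t_{max}<1/s$. We use the following fact.

(∗) For real $x\in[a,s]$, a cut of the sequence with all loads below $1/x$ has at least $\lfloor x\rfloor+1$ blocks.

Indeed, a cut with fewer blocks would be an admissible line of capacity below 1, and SIP would have found one at least as good.

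Cut the sequence from left to right into maximal blocks of load below $1/s$. There are $N>s$ blocks, and two consecutive blocks have total load at least $1/s$. Let $h=\lfloor N/2\rfloor$. If $h\ge a$, then $t_{sum}\ge a/s=1/q$, so assume $h<a$.

We form $h$ disjoint pairs of consecutive blocks. If $N$ is even, all blocks are paired and we put $\lambda=0$. If $N$ is odd, we first set aside the heaviest odd-numbered block and call its load $\lambda$.

Let $k(x)$ be the number of pairs of load at least $1/x$. Merging each of the other pairs gives $N-h+k(x)$ blocks, all of load below $1/x$. By (∗),

$$k(x)\ge\lfloor x\rfloor+1-(N-h),\qquad a\le x\le s. \tag{1}$$

The load $P$ of a pair satisfies $P\ge 1/s+\int_a^s \mathbf 1\{P\ge 1/x\}\,x^{-2}dx$. Also,

$$\int_a^s(\lfloor x\rfloor+1)\,x^{-2}dx\ \ge\ \int_a^s(x+\tfrac12)\,x^{-2}dx=\ln q+\Delta/2 .$$

This follows by integration by parts, because $x^{-2}$ decreases and the integral of $\lfloor x\rfloor+\frac12-x$ from the integer $a$ is never negative. Summing over the pairs and using (1),

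$$t_{sum}\ge \big[\lambda-(N-2h)\Delta\big]+h\,(1/s-\Delta)+\ln q+\Delta/2 .$$

The bracket vanishes if $N$ is even. If $N$ is odd, (1) gives $k(a)\ge a-h\ge1$, so some pair has load at least $1/a$. Its even-numbered block has load below $1/s$, so its odd-numbered block has load above $\Delta$. Hence $\lambda>\Delta$ and the bracket is positive.

Since $\Delta=(q-1)/s$, in both cases

$$t_{sum}\ge \frac{2h(2-q)+(q-1)}{2s}+\ln q .$$

If $q=r$, then $s=b$ is an integer and $2h\ge N-1\ge s$. Otherwise $q=r_0>3/2$, so $q-1\ge2-q$, and $2h+1\ge s$. Either way the numerator is at least $s(2-q)$, and $t_{sum}\ge\varphi(q)$. ∎

### 3.2. Tight instances

**Theorem 2.** *Let $r\ge1$ be rational or infinite. There are instances with $b=ra$, whose precedence graph is a chain, for which $Z^*/LB^Z$ is arbitrarily close to $R(r)$.*

The harmonic sum in the construction is akin to the one in de Bruijn and Erdős (1949).

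*Proof.* Let $a\to\infty$, with $ra$ an integer if $r$ is finite. Put $q=\min(r,r_0)$, $h=\lceil(\lfloor qa\rfloor+1)/2\rceil$ and

$$w_j=\frac1{\max(a,h+j-1)}\quad(1\le j\le h),\qquad T=\sum_{j=1}^h w_j,\qquad t=\min\Big(\frac Ta,\frac1{2h}\Big).$$

Consider the chain with the positive rational times

$$t,\ w_1-t,\ t,\ w_2-t,\ \dots,\ t,\ w_h-t .$$

We call the tasks in odd positions *main tasks*. We have

$$t_{sum}=T\to\int_{q/2}^{q}\frac{dx}{\max(1,x)}=\varphi(q),\qquad at\to\min(\varphi(q),1/q)=\varphi(q).$$

Moreover, $a(w_j-t)\le1-at\to1-\varphi(q)\le\varphi(q)$. Hence $L\to\varphi(q)$.

Suppose that a line with $m$ workstations, $a\le m\le2h-1$, has cycle time $c<1/m$. A workstation with two main tasks has load at least $t+w_h$. This exceeds $1/a$ for large $a$, because $a(t+w_h)\to\varphi(q)+1/q>1$. So the main tasks occupy $h$ different workstations.

For $1\le j\le m-h+1$ we have $w_j\ge1/m>c$. The task of time $w_j-t$ then fits with neither of its neighbours in the chain, so it occupies a workstation alone. This requires more than $m$ workstations, a contradiction.

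Thus every admissible $m\le2h-1$ gives capacity at least 1. Values $m\ge2h$ are admissible only if $r>r_0$, and they give capacity at least $2ht\to r_0\varphi(r_0)=1$. Therefore $\liminf Z^*/L\ge R(r)$. Finally, scale the times to integers whose sum is divisible by $a$, so that $LB^Z=L$. ∎

**Illustrative example.** For $a=4$ and $b=5$, the construction gives the chain $20,10,20,10,20,4$, with $LB^Z=t_{sum}=84$. The best cycle time is 30 with four workstations and 24 with five, so $Z^*=120$. Further workstations do not help, because $6\,t_{max}=120$.

## 4. Limits for all polynomial procedures

Theorem 2 limits one particular bound. We now consider arbitrary polynomial procedures. Each proof shows that instances with a small and a large optimum cannot be told apart, so the same limits apply to lower bounds computable in polynomial time.

### 4.1. The complexity assumption

We use the following standard assumption, which is stronger than P ≠ NP:

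$$\mathrm{NP}\not\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}\big(2^{n^\varepsilon}\big). \tag{A}$$

For a bipartite graph with sides $U$ and $V$, let $\Gamma(S)\subseteq U$ be the set of neighbours of $S\subseteq V$. The only hardness result that we import is the following.

**Theorem KS (Khot and Saket, 2016).** *Assume (A) and fix $\tau,\gamma>0$. No algorithm, given a constant $\beta>0$ and a bipartite graph, distinguishes in polynomial time between these cases:*

- *Yes: some $S\subseteq V$ has $|S|\ge\beta|V|$ and $|\Gamma(S)|\le\gamma|U|$.*
- *No: every $S\subseteq V$ with $|S|\ge\tau\beta|V|$ has $|\Gamma(S)|\ge(1-\gamma)|U|$.*

Constants are taken to be rational, with $\beta\le 1$, and polynomial running times may depend on them. Replacing every vertex by the same number of copies preserves both cases, so we may suppose $\gamma|U|\ge1$ and $\beta|V|\ge1$.

### 4.2. The factor 2 cannot be improved

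**Theorem 3.** *Assume (A) and fix integers $\ell\ge1$ and $K\ge2$. Consider inputs consisting of an integer $m$, together with $m$ short tasks of time 1 and $\ell m$ long tasks of time $K$, in which every precedence relation goes from a short task to a long one. No polynomial algorithm distinguishes between these cases:*

- *Yes: there is a line with $m$ workstations and cycle time $\ell K+1$, that is, with no idle time.*
- *No: every line with at most $m$ workstations has cycle time at least $(\ell+1)K$.*

Encoding a graph as precedence relations between two kinds of tasks follows Lenstra and Rinnooy Kan (1978). Here a line must find long tasks for every workstation while it works through a large set of short tasks, the gate. Only a set with few neighbours releases long tasks early enough.

*Proof.* Use Theorem KS with $\tau=1/(2K)$ and $\gamma=1/(8K)$. Let $p=\lceil\gamma|U|\rceil$, $q=\lceil\beta|V|\rceil$ and $B=pq$. Since $p\le2\gamma|U|$, we have $2Kp<(1-\gamma)|U|$. A *group* is a set of $\ell$ long tasks. We create:

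- $q$ short tasks for each $u\in U$;
- $2Kp$ groups for each $v\in V$, preceded by all the short tasks of the neighbours of $v$;
- $B$ *free* groups, without predecessors;
- $2KB$ short *gate* tasks;
- $q|U|$ *reserve* groups, preceded by all the gate tasks.

Let $m=2Kp|V|+B+q|U|$ be the number of groups. Since $q\le|V|$, there are at most $m$ short tasks. We add isolated short tasks until there are exactly $m$.

*Yes case.* Choose $S\subseteq V$ and $U'\supseteq\Gamma(S)$ with $|S|=q$ and $|U'|=p$. Give each workstation one group and one short task, in the order of Table 1. In the third stretch, the tasks of $U\setminus U'$ go first, and they all fit there. Every precedence relation is respected.

**Table 1:** *A perfectly balanced line.*

| Workstations | Groups | Short tasks |
|---|---|---|
| first $B$ | free | those of $U'$ |
| next $2KB$ | those of $S$ | gate |
| next $q\lvert U\rvert$ | reserve | those of $U\setminus U'$, then isolated |
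| the rest | those of $V\setminus S$ | isolated |

*No case.* Suppose that a line with at most $m$ workstations has cycle time below $(\ell+1)K$. No workstation holds more than $\ell$ long tasks. Hence there are $m$ workstations, each with exactly $\ell$ long tasks and fewer than $K$ short ones.

The first $2B$ workstations therefore hold fewer than $2KB$ short tasks. They do not complete the gate, so they hold no reserve task. They complete the short tasks of fewer than $2Kp$ vertices of $U$.

Let $S$ be the set of vertices of $V$ with a task in these workstations. Then $|\Gamma(S)|<2Kp<(1-\gamma)|U|$, so $|S|<\tau q$. The number of long tasks in these workstations is thus less than $\ell(B+2Kp\tau q)=2\ell B$. But they hold exactly $2\ell B$ long tasks, a contradiction. ∎

**Corollary 1.** *Assume (A).*

*(i) The best ratio of a polynomial procedure is exactly 2, both for SALBP-E and for SALBP-2. For any $\varepsilon>0$, no polynomial procedure reaches efficiency $1/2+\varepsilon$ on all instances that admit efficiency 1.*

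*(ii) For each integer $\ell\ge1$, on the instances with $a\,t_{max}\le t_{sum}/\ell$ the best ratio is exactly $1+1/\ell$.*

*SIP attains these ratios.*

*Proof.* Take $a=b=m$ in Theorem 3. The instances satisfy the condition in (ii), and the gap $(\ell+1)K/(\ell K+1)$ tends to $1+1/\ell$ as $K$ grows. This gives the lower bounds, with $\ell=1$ for (i).

The upper bound in (i) is Theorem 1. For (ii), cut the sequence by closing a block as soon as its load reaches $t_{sum}/a$. There are at most $a$ blocks, so SIP returns capacity at most $t_{sum}+a\,t_{max}\le(1+1/\ell)Z^*$. ∎

### 4.3. Layered precedence graphs

For wider ranges we need graphs whose layers can be interleaved in one case and must be processed one after another in the other. Svensson (2011) used layered graphs in this way for parallel machines. Bazzi and Norouzi-Fard (2015) conjectured that a problem like the one in Lemma 2 is NP-hard. A preprint of Jansen and Ohnesorge (2027) derives a property of this kind from the hardness of sparsest cut.

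We derive the version that we need from Theorem KS. From Jansen and Ohnesorge we borrow the idea of making each vertex a sample from a hard instance and ordering the samples by a score.

Let $\nu$ assign positive weights to a finite set $\Omega$. We write $X\sim\mathrm{Po}(\nu)$ for a random multiset whose multiplicities $X(\omega)$ are independent Poisson variables with means $\nu(\omega)$. For a bounded function $g$ on multisets, let $D_\omega g(x)=g(x+\omega)-g(x)$. Differentiating the Poisson probabilities gives

$$\frac{\partial\, \mathbb E g(X)}{\partial\nu(\omega)}=\mathbb E D_\omega g(X)=\frac{\mathbb E[g(X)(X(\omega)-\nu(\omega))]}{\nu(\omega)}. \tag{2}$$

The next lemma is a Poisson form of the inequalities of Margulis (1974) and Talagrand (1993). We include a proof by the interpolation method of Ledoux (1994).

**Lemma 1.** *Let $F$ be a family of multisets that is closed under adding elements, and let $A(x)=\{\omega: x\notin F,\ x+\omega\in F\}$. If $X\sim\mathrm{Po}(\nu)$ and $f=\Pr(X\in F)$, then*

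$$f(1-f)\le\mathbb E\sqrt{\nu(A(X))}.$$

*Proof.* Let $g$ be the indicator of $F$, so that $D_\omega g(x)$ is the indicator of $\omega\in A(x)$. Take independent $X_0\sim\mathrm{Po}(\theta\nu)$ and $X_1,X_2\sim\mathrm{Po}((1-\theta)\nu)$, and put

$$\psi(\theta)=\mathbb E[g(X_0+X_1)\,g(X_0+X_2)].$$

Then $\psi(1)-\psi(0)=f(1-f)$. Applying (2) to the three multisets,

$$\psi'(\theta)=\mathbb E\sum_\omega\nu(\omega)\,D_\omega g(X_0+X_1)\,e_\omega,\qquad e_\omega=\mathbb E[D_\omega g(X_0+X_2)\mid X_0].$$

Given $X_0$, the standardised multiplicities of $X_2$ are centred and orthonormal. By (2), their inner products with $g(X_0+X_2)$ are $\sqrt{(1-\theta)\nu(\omega)}\,e_\omega$. An indicator has variance at most $1/4$, so Bessel's inequality gives $(1-\theta)\sum_\omega\nu(\omega)e_\omega^2\le1/4$. By the Cauchy–Schwarz inequality,

$$\psi'(\theta)\le\frac{\mathbb E\sqrt{\nu(A(X))}}{2\sqrt{1-\theta}}.$$

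Integrating over $0<\theta<1$ proves the lemma. ∎

**Lemma 2.** *Assume (A), and fix integers $k,Q\ge2$ and $0<\delta<1/2$. Consider digraphs with layers $V_1,\dots,V_k$ of a common size $n_0\ge Q$, whose arcs go from each layer to the next. No polynomial algorithm distinguishes between these cases:*

- *Yes: each $V_i$ splits into parts $V_{i,1},\dots,V_{i,Q}$ of size at most $(1/Q+\delta)n_0$, and every arc from $V_{i,j}$ ends in some $V_{i+1,j'}$ with $j'\ge j$.*
- *No: any two sets of at least $\delta n_0$ vertices in consecutive layers are joined by an arc.*

*Proof.* Let $\sigma\ge2$ be a large integer depending only on $k$, $Q$ and $\delta$. Take a graph from Theorem KS with $\tau=\gamma=2^{-\sigma k}$, and let $\Omega=U\cup V$. For $A\subseteq\Omega$ and real $z\in[1,k]$, define

$$v(A)=\frac{|A\cap V|}{\beta|V|},\qquad u(A)=\frac{|A\cap U|}{|U|},\qquad \nu_z(A)=(\sigma^2+z)\,v(A)+2^{\sigma z}u(A).$$

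*Construction.* Layer $V_i$ is a list of $n_0$ multisets, with repetitions, whose empirical distribution is within total variation distance $\delta/2$ of $\mathrm{Po}(\nu_i)$.

Such lists can be built in polynomial time. Since $\nu_k(\Omega)$ is a constant, there is a constant $d$ such that multisets of size above $d$ have probability at most $\delta/4$. At most $(|\Omega|+1)^d$ multisets remain. We round their conditional probabilities, which are rational, to multiples of $1/n_0$ with sum 1, where $n_0=Q+\lceil4(|\Omega|+1)^d/\delta\rceil$.

Write $x\preceq y$ if $y$ arises from $x$ by adding elements and by replacing elements of $V$ with neighbours in $U$. This relation is transitive and can be tested by bipartite matching. We put an arc from $x\in V_i$ to $y\in V_{i+1}$ when $x\preceq y$.

*Yes case.* Choose $S$ with $|S|=\lceil\beta|V|\rceil$ and $|\Gamma(S)|\le\gamma|U|$. Let $A^*=S\cup\Gamma(S)$ and $\mu=\sigma^2v(A^*)$, where $1\le v(A^*)\le2$. The *score* of a multiset is the number of its elements in $A^*$, counted with multiplicity. It never decreases along an arc.

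Under $\mathrm{Po}(\nu_i)$ the score is Poisson with mean between $\mu$ and $\mu+2k+1$. Divide the real line into $Q$ intervals of equal probability under the normal law with mean and variance $\mu$. As $\mu\ge\sigma^2$, the central limit theorem shows that, for large $\sigma$, the score falls in each interval with probability at most $1/Q+\delta/2$. Let $V_{i,j}$ consist of the vertices of $V_i$ with score in the $j$th interval. These parts have the required properties.

*No case.* Call $A$ *closed* if $\Gamma(A\cap V)\subseteq A$. The derivative of $\nu_z(A)$ in $z$ is

$$\nu_z'(A)=v(A)+(\sigma\ln2)\,2^{\sigma z}u(A).$$

Put $\eta_1=(\sigma\ln 2)^{-1/2}$ and $\eta_2=((\sigma^2+k)2^{-\sigma})^{1/2}$. We claim that every closed set satisfies

$$\sqrt{\nu_z(A)}\le(\eta_1+\eta_2)\,(1+\nu'_z(A)). \tag{3}$$

We bound the square roots of the two terms of $\nu_z(A)$ separately. For the second term, $\sqrt{2^{\sigma z}u(A)}\le\eta_1\sqrt{\nu_z'(A)}\le\eta_1(1+\nu_z'(A))$. For the first term there are two possibilities:

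- If $v(A)<\tau$, then $\sqrt{(\sigma^2+z)v(A)}\le\eta_2$.
- If $v(A)\ge\tau$, then $u(A)\ge1-\gamma\ge1/2$, because $A$ is closed. Hence $\nu'_z(A)\ge v(A)+2^{\sigma-1}\ge\sqrt{2^\sigma v(A)}$, and so $\sqrt{(\sigma^2+z)v(A)}\le\eta_2\,\nu_z'(A)$.

This proves (3).

Suppose that no arc joins $Y\subseteq V_i$ to $Y'\subseteq V_{i+1}$, both of size at least $\delta n_0$. Let $F$ be the family of all multisets $y$ such that $x\preceq y$ for some $x\in Y$. Let $f(z)$ be its probability under $\mathrm{Po}(\nu_z)$. The family contains $Y$ and avoids $Y'$, so $f(i)\ge\delta/2$ and $f(i+1)\le1-\delta/2$.

By (2), $f'(z)=\mathbb E\,\nu'_z(A(X))\ge0$. Hence $f(1-f)\ge\delta/4$ throughout $[i,i+1]$. Every set $A(x)$ is closed, by the transitivity of $\preceq$. Lemma 1 and (3) now give

$$\delta/4\le(\eta_1+\eta_2)(1+f'(z)),\qquad i\le z\le i+1 .$$

Integration yields $\delta/4\le2(\eta_1+\eta_2)$, which is false for large $\sigma$. ∎

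### 4.4. Arbitrary ranges of workstations

A *pattern* is a list of positive integers with sum $C$, to be read as the contents of a full workstation. Given $g$ patterns, list all their entries as $t_1,\dots,t_k$, where $k\ge2$. For integers $c\ge C$, put

$$W(c)=\frac1g\sum_{i=1}^k\frac1{\lfloor c/t_i\rfloor}.$$

This is the number of workstations needed per pattern when each kind of task is packed separately. The weights are those of harmonic bin packing (Lee and Lee, 1985). In SALBP-E, one collection of patterns has to be bad for all cycle times at once.

**Lemma 3.** *Assume (A), and let $r>1$ be rational or infinite. Suppose that $0<\alpha\le1<r\alpha$ and that every integer $c\ge C$ satisfies*

$$W(c)>r\alpha\qquad\text{or}\qquad c\cdot\max(\alpha,W(c))\ge\rho C. \tag{4}$$

*Then no polynomial procedure has a ratio below $\rho$ on the instances with $b=ra$.*

*Proof.* Take a digraph from Lemma 2 with $\delta=Q^{-2}$. Below, $o(1)$ denotes a quantity that can be made arbitrarily small by choosing the constant $Q$ large.

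Each vertex of $V_i$ becomes a task of time $t_i$, and each arc becomes a precedence relation. We add one isolated task of time $C$. Put $M=gn_0$, and choose an integer $a=\alpha M+O(1)$ such that $b=ra$ is an integer or infinite.

*Yes case.* Process the parts $V_{i,j}$ in $Q+k-1$ phases, in increasing order of $i+j$. Every arc leads to a later phase. A phase contains at most one part of each layer, so it fits in $\lfloor(1/Q+\delta)n_0\rfloor$ copies of the $g$ patterns. We obtain a line with cycle time $C$ and at most

$$1+(Q+k-1)(1/Q+\delta)M=(1+o(1))M\le b$$

workstations. Since $\alpha\le1$, we have $Z^*\le(1+o(1))MC$.

*No case.* Take a line with $N\le b$ workstations and cycle time $c$, which is at least $C$. Sort each layer by workstation, and let $e=\lceil\delta n_0\rceil$. Let $f_i$ and $l_i$ be the workstations of the $e$th task of $V_i$ from the beginning and from the end, respectively.

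An arc joins the last $e$ tasks of $V_i$ to the first $e$ tasks of $V_{i+1}$, so $l_i\le f_{i+1}$. Workstations $f_i,\dots,l_i$ hold at least $(1-2\delta)n_0$ tasks of time $t_i$, so $l_i-f_i+1\ge(1-2\delta)n_0/\lfloor c/t_i\rfloor$. Summing over $i$,

$$N\ge(1-2\delta)\,M\,W(c)-k. \tag{5}$$

If $c\ge\rho C/\alpha$, the capacity is at least $ac\ge(1-o(1))\rho MC$. Only finitely many values of $c$ remain. For large $Q$, those with $W(c)>r\alpha$ are excluded by (5) and $N\le b$. For the others, (4) and (5) again give capacity at least $(1-o(1))\rho MC$.

A procedure with a ratio below $\rho$ would therefore separate the two cases. ∎

**Theorem 4.** *Assume (A), and let $r\ge1$ be rational or infinite. On the instances with $b=ra$, no polynomial procedure has a ratio below*

$$H(r)=\begin{cases}2-\dfrac{2\ln r}{r},&1\le r\le3/2,\\[2mm] 7/5,& r>3/2.\end{cases}$$

*Proof.* The case $r=1$ is Corollary 1. In the other cases we verify (4).

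*Case $1<r\le3/2$.* Here $H(r)>2/r$, because $r-1>\ln r$. Choose $C$ so large that $\rho=H(r)-3/C>2/r$, and put $\alpha=\rho/2$. Then $\alpha\le1<r\alpha$. Define the nondecreasing function

$$\xi(y)=\min\Big(1,\frac2{r(2-y)}\Big),\quad 0\le y\le1,\qquad\text{for which}\qquad 1-\int_0^1\xi(y)\,dy=H(r)-\frac2r .$$

We use $g=C$ patterns. Pattern $j$ has one entry $x_j=\lceil C\,\xi(j/C)\rceil\ge C/r$ and $C-x_j$ entries equal to 1. Let $DC$ be the average number of unit entries in a pattern. The average of $x_j/C$ exceeds $\int_0^1\xi$ by at most $2/C$, so $D>\rho-2/r>0$. Put $z=c/C$. The unit entries contribute $D/z$ to $W(c)$.

- If $z<2/r$, every $x_j$ exceeds $c/2$. Hence $W(c)=1+D/z>1+(\rho-2/r)\,r/2=r\alpha$.
- If $2/r\le z<2$, every $x_j$ exceeds $c/3$, since $r\le3/2$. The fraction of patterns with $x_j>c/2$ is at least the measure of $\{y:\xi(y)>z/2\}$, which is $4/(rz)-1$. Hence
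$$W(c)\ge\frac12+\frac12\Big(\frac4{rz}-1\Big)+\frac Dz=\frac{2/r+D}{z}>\frac\rho z .$$
- If $z\ge2$, then $c\alpha\ge\rho C$.

So (4) holds, and $\rho$ tends to $H(r)$ as $C$ grows.

*Case $r>3/2$.* Take $C=120$, $\alpha=1$, $\rho=7/5$ and the following $g=100$ patterns, each completed with unit entries where necessary:

$$10\times(63,42),\quad 9\times(66,44),\quad 8\times(69,46),\quad 15\times(80,40),\quad 58\times(84,36).$$

There are 280 unit entries in all. Thus $100\,c\,W(c)=280+c\,\Lambda(c)$, where $\Lambda(c)$ is the sum of $1/\lfloor c/t_i\rfloor$ over the other entries. The function $\Lambda$ is constant on each interval of Table 2, so $c\,W(c)$ is smallest at the left end.

**Table 2:** *Verification of (4) for $\rho=7/5$.*

| $c$ | 120–125 | 126–131 | 132–137 | 138–143 | 144–159 | 160–167 |
|---|---|---|---|---|---|---|
| $12\Lambda(c)$ | 1654 | 1574 | 1502 | 1438 | 1380 | 1275 |
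| least $c\,W(c)$ | 168.20 | 168.07 | 168.02 | 168.17 | 168.40 | 172.80 |

Every value in the last row is at least $168=\rho C$. For $c\ge168$ we have $c\alpha\ge\rho C$. ∎

### 4.5. Comparison between the bounds

Under (A), the best ratio of a polynomial procedure for a given $r$ lies between $H(r)$ and $R(r)$. The two differ by less than 9% for every $r$; Table 3 gives some values. They coincide at $r=1$ and agree to first order there:

$$H(1+x)=2-2x+3x^2+O(x^3),\qquad R(1+x)=2-2x+4x^2+O(x^3).$$

**Table 3:** *Bounds on the best polynomial ratio, to three decimals.*

| $r=m_{max}/m_{min}$ | 1 | 1.05 | 1.1 | 1.25 | 1.5 | $\ge r_0$ |
|---|---|---|---|---|---|---|
| Limit $H(r)$, under (A) | 2 | 1.907 | 1.827 | 1.643 | 1.459 | 1.400 |
| Guarantee $R(r)$ of SIP | 2 | 1.909 | 1.834 | 1.672 | 1.526 | 1.519 |

## 5. Conclusions and future research

The factor 2 between the usual bounds on the line capacity can be reduced to $R(r)$, and no further. Under (A), no polynomial heuristic or lower bound improves on the factor 2 for SALBP-E as a whole or for SALBP-2. Freedom in the number of workstations lowers the best ratio, but never below $7/5$. These are worst-case statements, and they are compatible with the good results of Corominas et al. (2016) on benchmark instances.

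The exact best ratio for $r>1$ remains open. A second question concerns the assumption. The reduction in Lemma 3 is polynomial, so NP-hardness of the problem in Lemma 2 would give Theorem 4 for $r>1$ under P ≠ NP alone. The construction of Jansen and Ohnesorge (2027) is the natural route, but we have not relied on it.
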